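\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\renewcommand{\phi}{\varphi}

\allowdisplaybreaks

\title{Tight Bounds for Anonymized Histograms\\ under User-Level and Replacement Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

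\begin{document}

\maketitle

\begin{abstract}
An anonymized histogram is the list of bucket counts of a dataset with the labels removed. When each user holds one item, its optimal $\ell_1$-error under $(\eps,\delta)$-differential privacy (DP) is known, and a small $\delta>0$ does not improve it~\cite{Sur19,Man22}. We show that this changes when each of $n$ users may hold up to $k$ distinct items from an unbounded universe. For $1/n\le\eps\le10^{-3}\min\{k,n\}$ and $0\le\delta\le10^{-3}\min\{1,\eps\}$, the optimal expected error is
\[
\Theta\left(k\cdot\min\left\{n,\ \sqrt{\frac n\eps\,\log\left(2+\frac{\min\{k,\,n,\,\ln(1/\delta)\}}{\eps}\right)}\right\}\right).
\]
Thus, for $\eps=1$ and large $k$ and $n$, it is proportional to $\sqrt{\log\log(1/\delta)}$. For $\eps\ge10^{-3}k$, $\delta\le0.1$ and $n\ge10^6ke^{2\eps/k}$, it is $\Theta(\sqrt{nk}\,e^{-\eps/k})$.

We also answer a question of Manurangsi~\cite{Man22} on the case $k=1$: the lower bound $\Omega(\sqrt n/e^\eps)$ holds even if accuracy is required only for exactly $n$ users. If privacy is also required only for replacing a user, the optimal error under pure DP is $(1+o(1))\,2xI_1(2x)/I_0(2x)$ as $n,\eps\to\infty$, where $x=\sqrt{2n}\,e^{-\eps/2}$ and $I_0,I_1$ are modified Bessel functions.
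\end{abstract}

\section{Introduction}

Consider a dataset in which every user holds a set of at most $k$ buckets from an unbounded universe, such as the distinct words they typed or the passwords they use. The \emph{count} of a bucket is the number of users who hold it. The \emph{anonymized histogram} $\bp(\cD)$ of a dataset $\cD$ is the sequence of counts in non-increasing order. For instance, three users holding $\{1,4\}$, $\{4,7\}$ and $\{1,4\}$ give $(3,2,1,0,\dots)$. We wish to release this sequence with small expected $\ell_1$-error while protecting each user.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(\cD)\in S]\le e^\eps\Pr[\cA(\cD')\in S]+\delta$ for all neighbors $\cD,\cD'$ and all events $S$. The case $\delta=0$ is called $\eps$-DP or pure DP.
\end{definition}

Except in Section~\ref{sec:rep}, neighbors differ by the addition or removal of one user with all of their items. We write $R(n,k,\eps,\delta)$ for the optimal worst-case expected $\ell_1$-error of an $(\eps,\delta)$-DP algorithm on datasets with at most $n$ users. The algorithm is given $n$ and $k$.

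Earlier work concerns $k=1$. Hay et al.~\cite{HRMS10} observed that sorting does not increase sensitivity, and studied the squared error. For the $\ell_1$-error, Blocki et al.~\cite{BDB16} obtained $O(\sqrt n/\eps)$ from the exponential mechanism~\cite{MT07}, and Ald\`a and Simon~\cite{AS18} proved a lower bound of $\Omega(\sqrt{n/\eps})$ for small $\eps$. The results of Suresh~\cite{Sur19} and Manurangsi~\cite{Man22} together give the optimal rates: $\Theta(\sqrt{n\log(1/\eps)/\eps})$ for $\log n/n<\eps\le1/2$, and $\Theta(\sqrt n/e^\eps)$ for $\eps\ge1$. The lower bounds of~\cite{Man22} allow $\delta$ up to a constant multiple of $\min\{1,\eps\}$, so pure and approximate DP have the same rates. Subsequent papers have treated the shuffle and pan-private models~\cite{GKKM22} and estimation from noisy sketches~\cite{WP24,HIPS26}. Users with many items have been studied for labeled histograms and for distribution learning (e.g.~\cite{LSZKG22,KMMMU26}), but we know of no tight bounds for anonymized histograms with $k>1$.

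The known algorithms extend to $k>1$ by group privacy, that is, by running them with parameter $\eps/k$. They extend in the same way to the common setting where $n$ is public and neighbors differ by replacing a user. In both cases the known lower bounds no longer match. Even when $k=1$ and accuracy is required only for datasets of size exactly $n$, the best lower bound for $\eps\ge1$ is $\Omega(\sqrt n/e^{2\eps})$~\cite{Sur19}. Manurangsi~\cite{Man22} asked whether it can be raised to $\Omega(\sqrt n/e^\eps)$.

\section{Our Contributions}

Our main result is the optimal error for general $k$ in the high-privacy regime. Throughout, let
\begin{equation}\label{eq:L}
Q:=\frac{\min\{k,\,n,\,\ln(1/\delta)\}}{\eps}\qquad\text{and}\qquad L:=\log(2+Q),
\end{equation}
where $\ln(1/0)=\infty$. For $1/n\le\eps\le10^{-3}\min\{k,n\}$ and $0\le\delta\le10^{-3}\min\{1,\eps\}$, Theorems~\ref{thm:alg} and~\ref{thm:lb} give
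\begin{equation}\label{eq:main}
R(n,k,\eps,\delta)=\Theta\left(k\cdot\min\left\{n,\sqrt{nL/\eps}\right\}\right).
\end{equation}
At $k=1$ this is the rate of~\cite{Sur19,Man22}, in which $\delta$ does not appear. In contrast, for $\eps=1$ and $k\ge n\ge1000$ the error is
\[
\Theta\big(k\sqrt{n\log n}\big)\ \text{ if }\delta=0,\qquad\qquad\Theta\big(k\sqrt{n\log\log(1/\delta)}\big)\ \text{ if }e^{-n}\le\delta\le10^{-3}.
\]
So approximate DP helps by an unbounded factor. Group privacy is suboptimal even for pure DP, since it gives $\log k$ where $\log\min\{k,n\}$ suffices. In the low-privacy regime, on the other hand, group privacy loses only a constant factor once $n\ge10^6ke^{2\eps/k}$ (Theorem~\ref{thm:low}).

We then return to $k=1$ and datasets of exactly $n$ users. A short argument answers the question of~\cite{Man22} affirmatively (Theorem~\ref{thm:promise}). With replacement neighbors and pure DP, the algorithm of~\cite{Man22} can be improved by more than a constant factor precisely when $e^\eps/n\to\infty$. We find the optimal error up to a factor $1+o(1)$ as $n,\eps\to\infty$ at arbitrary relative rates (Theorem~\ref{thm:rep}).

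\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Previous Lower & Previous Upper & This Note\\
\hline
$k$ items, high privacy & $k\sqrt{\frac n\eps\log\frac1\eps}$ & $k\sqrt{\frac n\eps\log\frac k\eps}$ & $k\sqrt{nL/\eps}$ (Thms.~\ref{thm:alg},~\ref{thm:lb})\\
$k$ items, low privacy & $k\sqrt n\,e^{-\eps}$ & $\sqrt{nk}\,e^{-\eps/k}$ & $\sqrt{nk}\,e^{-\eps/k}$ (Thm.~\ref{thm:low})\\
$k=1$, size exactly $n$ & $\sqrt n\,e^{-2\eps}$ & $\sqrt n\,e^{-\eps}$ & $\sqrt n\,e^{-\eps}$ (Thm.~\ref{thm:promise})\\
$k=1$, replacement & $\sqrt n\,e^{-\eps}$ & $\sqrt n\,e^{-\eps/2}$ & $\min\{\sqrt n\,e^{-\eps/2},ne^{-\eps}\}$ (Thm.~\ref{thm:rep})\\
\hline
\end{tabular}
\caption{Expected $\ell_1$-error up to constants. The last column is tight; see the theorems for the parameter ranges. The first two rows assume that $n$ is large enough, and the last two that $n$ and $\eps$ exceed a constant. Previous bounds follow from~\cite{Sur19,Man22}, using group privacy for upper bounds and $k$ copies of each bucket for lower bounds. The previous lower bound in the first row needs $\eps<1$.}
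\end{table}

\subsection{Proof Overview}

\paragraph{Algorithm for the High-Privacy Regime.}
We combine the geometric coarsening of~\cite{Sur19} with the split by rank of~\cite{Man22}. The ranks are cut into $K$ blocks of width $1$, then $K$ blocks of width $2$, then $K$ of width $4$, and so on up to width about $k/\eps$. We release a noisy sum of the counts in each block. With the same noise on every block, each of the roughly $\log(k/\eps)$ widths would cost the same amount.

The saving comes from the fact that a user's items are distinct. A user changes each sorted count by at most one, and hence the sum in a block of width $w$ by at most $w$. To use their whole contribution at width $w$, they must spread it over $k/w$ blocks. If $k/w$ exceeds $K$, this is impossible. If it exceeds $\eps+\ln(1/\delta)$, Gaussian noise is cheaper than Laplace noise. In either case, the costs of the narrower widths form a geometric series. Only $O(L)$ widths are left to pay the full price.

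\paragraph{Lower Bound for the High-Privacy Regime.}
We show that $\Omega(L)$ widths are hard simultaneously. As in~\cite{Man22}, we encode bits by rectangles of equal area and different shapes along the boundary of a Young diagram. There, each bit is controlled by $O(1/\eps)$ users. This fails for rectangles of height $h\gg1/\eps$, because filling one takes $h$ users however large $k$ is. We instead let the same $h$ users control $d=\Theta(\eps h)$ rectangles at once, and hide these $d$ bits together by a packing argument~\cite{HT10}. As for one-way marginals~\cite{SU16}, packing remains valid under approximate DP until $d$ reaches about $\ln(1/\delta)$. The dyadic values of $d$ below this limit supply the $\log\log(1/\delta)$ additional widths.

\paragraph{Lower Bounds for the Low-Privacy Regime.}
Here we perturb a staircase using many randomly placed users. An accurate algorithm must detect the items of a typical one. By privacy, it must then also appear to detect an absent user with probability about $e^{-\eps}$. A random absent user is ``detected'' only if nearly all of their items fall on errors of the output. This forces an error rate of about $e^{-\eps/k}$ for $k$ items, and $e^{-\eps/2}$ for a replacement. In the latter case, exact counting gives a recursive inequality for the distribution of the number of errors. Its extremal solution is a Bessel series.

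\section{Notations and Preliminaries}

We write $\log$ for the base-2 logarithm and $[m]$ for $\{1,\dots,m\}$. All constants hidden in $O,\Omega,\Theta$ are absolute.

\subsection{Integer Partitions}

An anonymized histogram is an \emph{integer partition}: a non-increasing sequence $\bp$ of non-negative integers with finite sum, called its size. We identify $\bp$ with its Young diagram, the set of cells $\{(i,r):1\le r\le p_i\}$, so that $\|\bp-\bq\|_1=|\bp\triangle\bq|$. The \emph{cumulative prevalences} $\phi_{\ge r}(\bp):=|\{i:p_i\ge r\}|$ form the transposed diagram. In particular, passing to them preserves $\ell_1$-distances.

\begin{observation}\label{obs:round}
A summable real sequence can be randomly rounded to a partition without increasing its expected $\ell_1$-distance to any partition.
\end{observation}
\begin{proof}
Replace negative entries by zero and sort. Neither step increases the distance. Then replace each entry $y_i$ by $\lfloor y_i+U\rfloor$, with a single uniform $U\in[0,1)$. For every integer $a$ we have $\E|\lfloor y_i+U\rfloor-a|=|y_i-a|$.
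\end{proof}

We therefore assume in all lower bounds that the algorithm outputs a partition.

\begin{observation}\label{obs:strip}
If $\cD'$ is $\cD$ with one user added, then $\bp(\cD')-\bp(\cD)$ is a $0/1$ vector with at most $k$ ones.
\end{observation}
\begin{proof}
Each count increases by zero or one, hence so does the $i$-th largest count. The total increases by at most $k$.
\end{proof}

\begin{observation}\label{obs:deal}
Any assignment of counts to buckets with total at most $tk$ and maximum at most $t$ is realized by $t$ users, each holding a (possibly empty) set of at most $k$ buckets.
\end{observation}
\begin{proof}
List the items bucket by bucket and deal them to the $t$ users cyclically.
\end{proof}

\subsection{Differential Privacy}

\begin{fact}[Group Privacy]\label{fact:group}
If $\cA$ is $(\eps,\delta)$-DP and $\cD,\cD'$ are joined by a path of $t$ neighboring steps, then $\Pr[\cA(\cD)\in S]\le e^{t\eps}\Pr[\cA(\cD')\in S]+te^{(t-1)\eps}\delta$ for all $S$.
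\end{fact}

\begin{fact}[Laplace and Gaussian Mechanisms~\cite{DMNS06,BS16}]\label{fact:noise}
Let $f$ be a vector-valued statistic, and let $v$ range over its differences on neighboring datasets.
\begin{itemize}
\item If always $\sum_i|v_i|/\sigma_i\le\eps$, then adding independent Laplace noise of scale $\sigma_i$ to each $f_i$ is $\eps$-DP.
\item If always $\sum_iv_i^2/\sigma_i^2\le2\rho$, then adding independent $N(0,\sigma_i^2)$ noise is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{itemize}
\end{fact}

We use the packing argument in the following form.

\begin{lemma}\label{lem:vec}
Let $\cM:\{0,1\}^d\to\{0,1\}^d$ be a randomized map. Suppose that some distribution $\mu$ satisfies $\Pr[\cM(\bz)\in S]\le e^{d/16}\mu(S)+0.01$ for all $\bz$ and $S$. Then $\E\|\cM(\bz)-\bz\|_1\ge d/80$ for uniformly random $\bz$.
\end{lemma}
\begin{proof}
Let $S_{\bz}$ be the Hamming ball of radius $d/4$ around $\bz$. Hoeffding's inequality gives $\E_{\bz}\,\mu(S_{\bz})\le e^{-d/8}$. Hence $\Pr[\cM(\bz)\in S_{\bz}]\le e^{-1/16}+0.01<0.95$, and the expected error is at least $0.05\cdot d/4$.
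\end{proof}

\section{Algorithm in the High-Privacy Regime}

If $\eps n<L$, we output the empty partition, which has error at most $nk$. Otherwise we run Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{Noisy rank blocks}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bp=\bp(\cD)$. \textbf{Parameters:} $n,k,\eps,\delta$ with $\eps n\ge L$.
\STATE $K\leftarrow\lceil\sqrt{\eps n/L}\rceil$, \quad $\lambda\leftarrow\min\{k,\,K,\,\eps+\ln(1/\delta)\}$, \quad $w\leftarrow k/\lambda$.
\STATE Let $T$ be the least integer such that $M:=K(2^T-1)\ge nk/K$.
\STATE Cut $[M]$ into consecutive blocks, with $K$ blocks of width $2^j$ at level $j=0,\dots,T-1$. Call a block $B$ \emph{narrow} if $|B|<w$ and \emph{wide} otherwise.
\FOR{each block $B$}
\STATE $S_B\leftarrow\sum_{i\in B}p_i$, \quad $\sigma_B\leftarrow(8k/\eps)\min\{1,\sqrt{|B|/w}\}$.
\STATE Draw $Z_B\sim N(0,\sigma_B^2)$ if $B$ is narrow and $\lambda\ne K$. Otherwise draw $Z_B\sim\mathrm{Lap}(\sigma_B)$.
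\STATE $y_i\leftarrow(S_B+Z_B)/|B|$ for all $i\in B$.
\ENDFOR
\STATE Let $\bp^{low}=(p_{M+1},p_{M+2},\dots)$. Add $\mathrm{Lap}(8k/\eps)$ noise to $\phi_{\ge r}(\bp^{low})$ for each $r\in[K]$. Round the result to a partition, and let $(y_{M+1},y_{M+2},\dots)$ be its transpose.
\RETURN $(y_1,y_2,\dots)$, rounded to a partition.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For $0<\eps\le\min\{k,n\}$ and $0\le\delta<1$, we have $R(n,k,\eps,\delta)=O(k\min\{n,\sqrt{nL/\eps}\})$.
\end{theorem}

\begin{proof}
We may assume $\eps n\ge L$. Then $\sqrt{\eps n/L}\le K\le2\sqrt{\eps n/L}$. Also $K\le n$, since $\eps\le n$ and $L\ge1$.

\paragraph{Privacy Analysis.}
Add one user, and let $v_B$ be the change in $S_B$. By Observation~\ref{obs:strip}, we have $0\le v_B\le|B|$, and the block sums and the prevalences of $\bp^{low}$ together change by at most $k$ in $\ell_1$. So the noisy wide sums and noisy prevalences are jointly $(\eps/8)$-DP. By composition, it suffices to show that the noisy narrow sums are $(\eps/2,\delta)$-DP.

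If $\lambda=k$, there are no narrow blocks. If $\lambda=K$, they receive Laplace noise, and
\[
\sum_{B\text{ narrow}}\frac{v_B}{\sigma_B}\le\frac{\eps K}{8k}\sum_{j:\,2^j<w}\sqrt{2^jw}\le\frac{\eps K}{8k}\cdot\frac{w}{1-2^{-1/2}}<\frac\eps2.
\]
In the remaining case, $\lambda=\eps+\ln(1/\delta)$ and the noise is Gaussian. Using $v_B^2\le v_B|B|$, we get
\[
\sum_{B\text{ narrow}}\frac{v_B^2}{\sigma_B^2}\le\frac{\eps^2w}{64k^2}\sum_Bv_B\le\frac{\eps^2}{64\lambda}.
\]
Fact~\ref{fact:noise} applies with $\rho=\eps^2/(128\lambda)$, and $\rho+2\sqrt{\rho\ln(1/\delta)}\le\eps/128+2\eps/\sqrt{128}<\eps/2$.

\paragraph{Utility Analysis.}
Since $p_{M+1}\le nk/M\le K$, the first $K$ prevalences describe $\bp^{low}$ completely. By Observation~\ref{obs:round}, the expected error is at most
\begin{equation}\label{eq:err}
\sum_B\sum_{i\in B}\left|p_i-\frac{S_B}{|B|}\right|+\sum_B\sigma_B+\frac{8kK}{\eps}.
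\end{equation}
In the first sum, level $0$ contributes nothing. At level $j\ge1$, a block contributes at most $2^j$ times the difference between its first and last counts. So the level contributes at most $2^ja_j$, where $a_j$ is its largest count. Level $j-1$ contains $K2^{j-1}$ counts that are all at least $a_j$. Hence $2^ja_j$ is at most $2/K$ times the total count at level $j-1$, and the first sum is at most $2nk/K$.

In the second sum, the narrow levels form a geometric series with total $O(kK/\eps)$, and each wide level contributes $8kK/\eps$. By the minimality of $T$,
\[
2^{T-1}<1+nk/K^2\le1+kL/\eps\le2kL/\eps.
\]
The wide levels therefore satisfy $k/\lambda\le2^j\le2kL/\eps$. From $K\le n$ we get $\lambda/\eps\le1+Q$. So there are at most $1+\log(2L(1+Q))=O(L)$ wide levels. Altogether, \eqref{eq:err} is $O(nk/K+kKL/\eps)=O(k\sqrt{nL/\eps})$.
\end{proof}

\section{Lower Bound in the High-Privacy Regime}

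\begin{theorem}\label{thm:lb}
For $1/n\le\eps\le10^{-3}\min\{k,n\}$ and $0\le\delta\le10^{-3}\min\{1,\eps\}$, we have $R(n,k,\eps,\delta)=\Omega(k\min\{n,\sqrt{nL/\eps}\})$.
\end{theorem}

An algorithm may exploit how the items are grouped into users, so we must encode vectors by datasets and not just by partitions. In the next lemma, $J$ is the number of rectangle shapes, $K$ is the number of rectangles of each shape, and $\tau$ is the number of users per bit, which may be less than one.

\begin{lemma}\label{lem:enc}
Let $J\in\N$, let $\kappa,K\ge1$ be powers of two, and let $\tau\in\{2^i:i\in\Z\}$. Suppose that
\begin{equation}\label{eq:cond}
2^{J-1}\le\kappa\tau,\qquad2^{J-1}\le K\tau,\qquad6JK^2\tau\le n.
\end{equation}
Then there are datasets $\cD(\bz)$ for $\bz\in\{0,1\}^{JK}$, each with at most $n$ users holding at most $\kappa$ buckets, and a division of the $JK$ coordinates into groups, with the following properties.
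\begin{enumerate}
\item[(a)] $\|\bp(\cD(\bz))-\bp(\cD(\bz'))\|_1=\kappa\tau\|\bz-\bz'\|_1$ for all $\bz,\bz'$.
\item[(b)] For each group, of size $d$ say, $t:=d\tau$ is an integer with $t\le\max\{\tau,2^{J-1}\}$. One can remove $t$ users from $\cD(\bz)$ to obtain a dataset that does not depend on the coordinates of $\bz$ in this group.
\end{enumerate}
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Choose powers of two with $k/2<\kappa\le k$ and $\frac1{32\eps}<\tau\le\frac1{16\eps}$. Set
\[
J:=\min\Big\{\lfloor\eps n\rfloor,\ \max\big\{1,\lfloor\tfrac18\log Q\rfloor\big\}\Big\}.
\]
Then $J\ge1$ and $J=\Omega(\min\{\eps n,L\})$. Moreover, $256^J\le Q$ whenever $J\ge2$. Let $K$ be the largest power of two with $6JK^2\tau\le n$. Since $6J\tau\le n$, we have $K\ge1$, and by maximality $K^2>n/(24J\tau)$.

To check the first two conditions in~\eqref{eq:cond}, note that
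\[
\kappa\tau>\frac k{64\eps}\qquad\text{and}\qquad(K\tau)^2>\frac{n}{768J\eps}.
\]
If $J=1$, both right-hand sides exceed one, because $k/\eps$ and $n/\eps$ are at least $1000$. If $J\ge2$, then $k/\eps$ and $n/\eps$ are at least $Q\ge256^J$, so the right-hand sides exceed $2^{J-1}$ and $4^{J-1}$ respectively. Thus Lemma~\ref{lem:enc} applies.

Consider a group, with $d$ and $t$ as in (b). We have $t\eps\le d/16$. We claim that the additive term $\delta':=te^{(t-1)\eps}\delta$ of Fact~\ref{fact:group} is at most $0.01$.
\begin{itemize}
\item If $t=1$, then $\delta'=\delta\le10^{-3}$.
\item If $t\eps\le1$, then $\delta'\le e\delta/\eps<0.01$.
\item Otherwise $t\ge2$ and $t>1/\eps>\tau$. So $t\le2^{J-1}$ and $J\ge2$, which gives $t^8\le Q$. We may assume $\delta>0$; put $\ell=\ln(1/\delta)$. From $t^7\cdot t\eps\le\ell$ we get $t\eps\le\ell/128$ and $t\le\ell^{1/7}\le e^{\ell/7}$. Hence $\delta'\le\delta^{1-1/7-1/128}\le\delta^{2/3}\le0.01$.
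\end{itemize}

Now let $\cA$ be an $(\eps,\delta)$-DP algorithm with error $E$. Draw $\bz$ uniformly, and let $\bz^*$ minimize $\|\bp(\cD(\bz^*))-\cA(\cD(\bz))\|_1$, with ties broken by a fixed rule. By (a) and the triangle inequality,
\[
\kappa\tau\,\E\|\bz^*-\bz\|_1\le2E.
\]
Fix a group and condition on the coordinates of $\bz$ outside it. Let $\cM$ map the group's coordinates of $\bz$ to the same coordinates of $\bz^*$. Let $\mu$ be the distribution of these decoded coordinates when $\cA$ is run on the dataset from (b) instead. By Fact~\ref{fact:group} and the bounds above, $\cM$ and $\mu$ satisfy the hypothesis of Lemma~\ref{lem:vec}. Summing over the groups gives $\E\|\bz^*-\bz\|_1\ge JK/80$. Therefore
\[
E\ge\frac{\kappa\tau JK}{160}\ge\frac{\kappa}{160}\sqrt{\frac{nJ\tau}{24}}=\Omega\left(k\sqrt{nJ/\eps}\right)=\Omega\left(k\min\left\{n,\sqrt{nL/\eps}\right\}\right).\qedhere
\]
\end{proof}

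It remains to construct the datasets.

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
Index the coordinates by pairs $(j,r)$ with $0\le j<J$ and $r\in[K]$. Give the pair $(j,r)$ its own set of $\kappa\tau/2^j$ buckets; this is a positive integer by~\eqref{eq:cond}. In $\cD(\bz)$, each of these buckets will have count
\[
b_{j,r}+2^jz_{j,r},\qquad\text{where }b_{j,r}:=K(2^j-1)+(r-1)2^j.
\]
In lexicographic order, each interval $[b_{j,r},b_{j,r}+2^j]$ ends where the next one begins. So a single ordering of the buckets sorts the counts for every $\bz$. Flipping $z_{j,r}$ changes $\kappa\tau/2^j$ counts by $2^j$ each, which proves (a).

We first realize the base counts $b_{j,r}$. Since $b_{j,r}<2K2^j$, their total is less than $JK\cdot2K\kappa\tau\le\kappa n/3$. Their maximum is less than $K2^J\le2K^2\tau\le n/3$. By~\eqref{eq:cond} we have $n\ge6$, so Observation~\ref{obs:deal} realizes them with $\lfloor n/2\rfloor$ fixed users.

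Next, divide the $K$ coordinates with a given $j$ into groups of size $d=\max\{1,2^j/\tau\}$. This is a power of two that is at most $K$, so it divides $K$. The number $t=d\tau=\max\{\tau,2^j\}$ is an integer. The increments $2^jz_{j,r}$ on the buckets of one group have total at most $d\kappa\tau=t\kappa$ and maximum at most $2^j\le t$. By Observation~\ref{obs:deal}, they are realized by $t$ new users whose sets depend only on this group's coordinates. This proves (b). The groups use $JK\tau\le n/6$ users in all, so $\cD(\bz)$ has at most $n$ users.
\end{proof}

\section{Lower Bound in the Low-Privacy Regime}

For $\eps\ge1$, the algorithm of~\cite{Man22} has error $O(\sqrt N/e^\eps)$ on partitions of size at most $N$, and is $\eps$-DP with respect to changing one cell. The next theorem shows that, for large $n$, running it with parameter $\eps/k$ is optimal when $\eps\ge k$.

\begin{theorem}\label{thm:low}
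For $\eps\ge10^{-3}k$, $0\le\delta\le0.1$ and $n\ge10^6ke^{2\eps/k}$, we have $R(n,k,\eps,\delta)=\Theta(\sqrt{nk}\,e^{-\eps/k})$.
\end{theorem}

\begin{proof}
For $\eps\ge k$, the upper bound follows from the algorithm just quoted, with $N=nk$, and group privacy. For $\eps<k$, it follows from Theorem~\ref{thm:alg}, as $L=O(1)$.

For the lower bound, let $m=\lfloor\sqrt{nk}/2\rfloor\ge300ke^{\eps/k}$ and $t=\lfloor m/(2k)\rfloor\ge m/(4k)$. Using $\lfloor n/2\rfloor$ fixed users, give each bucket $i\in[m]$ the count $m-i$ (Observation~\ref{obs:deal}). Add $t\le n/2$ users holding uniformly random pairwise disjoint $k$-subsets $U_1,\dots,U_t$ of $[m]$, with union $U$. The anonymized histogram is then $p_i=m-i+\ind[i\in U]$ for $i\in[m]$.

Let $\bq$ be the output of an $(\eps,\delta)$-DP algorithm with error $E$, and put $Y=\{i\in[m]:q_i>m-i\}$. Then $\E|Y\triangle U|\le E$. By symmetry among the $t$ users, $\E|U_t\setminus Y|\le E/t$. Set $\beta=16(E+k)/m$. We claim that $\beta\ge e^{-\eps/k}/8$, and we may assume $\beta<1$.

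Let $V=[m]\setminus(U_1\cup\dots\cup U_{t-1})$, so that $|V|\ge m/2$ and $|Y\cap V|\le|Y\setminus U|+k$. By two applications of Markov's inequality, the event
\[
|U_t\cap Y|\ge(1-\beta)k\qquad\text{and}\qquad|Y\cap V|\le4E+k
\]
has probability at least $1/2$. Note that $4E+k\le\beta|V|$.

Now run the algorithm without the last user. Given $U_1,\dots,U_{t-1}$, the set $U_t$ is a uniform $k$-subset of $V$, independent of $Y$. If $|Y\cap V|\le\beta|V|$, then $U_t$ has at least $j$ elements in $Y$ with probability at most $\binom kj\beta^j$. So the same event now has probability at most $2^k\beta^{(1-\beta)k}$. Applying DP for each value of $(U_1,\dots,U_t)$ and averaging, we get
\[
0.4\le\tfrac12-\delta\le\left(2e^{\eps/k}\beta^{1-\beta}\right)^k\le\left(3e^{\eps/k}\beta\right)^k,
\]
where we used $\beta^{-\beta}\le e^{1/e}<3/2$. This proves the claim. Hence $E\ge me^{-\eps/k}/128-k=\Omega(me^{-\eps/k})$.
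\end{proof}

\section{Datasets with Exactly $n$ Users}

In this section every user holds exactly one bucket.

\subsection{Addition and Removal}

The encoding in the next proof is that of~\cite{Sur19}. We gain a factor $e^\eps$ by comparing two encoded datasets with their common neighbor, on which no accuracy is needed.

\begin{theorem}\label{thm:promise}
Let $n\ge2$, $\eps>0$ and $0\le\delta<1/2$. Every algorithm that is $(\eps,\delta)$-DP on datasets with $n-1$ or $n$ users has expected error at least $(\frac12-\delta)\lfloor\sqrt{n/2}\rfloor e^{-\eps}$ on some dataset with exactly $n$ users.
\end{theorem}

\begin{proof}
Let $m=\lfloor\sqrt{n/2}\rfloor$. Put $2m-j$ users in bucket $j$ for $j\in[2m]$, and $n-2m^2$ more in bucket $1$. Given $\bz\in\{0,1\}^m$, add one user to bucket $2i-1+z_i$ for each $i\in[m]$. The dataset has $n$ users and its counts are already sorted.

Fix $i$ and the other bits, and let $S=\{\bq:q_{2i}>2m-2i\}$. The output is wrong in coordinate $2i$ if $z_i=0$ and it lies in $S$, or if $z_i=1$ and it lies outside $S$. Let $\theta$ be the probability of $S$ when the $i$-th added user is absent. By DP, the two error probabilities sum to at least
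\[
e^{-\eps}(\theta-\delta)+e^{-\eps}(1-\theta-\delta)=e^{-\eps}(1-2\delta).
\]
Average over $\bz$ and sum over $i$.
\end{proof}

\subsection{Replacement}\label{sec:rep}

Suppose now that all datasets have $n$ users, and that neighbors differ in the bucket of one user. Let $R^{\mathrm{rep}}(n,\eps)$ be the optimal worst-case expected error under $\eps$-DP. The common neighbor used above is no longer available. To state the answer, let
\[
I_0(2x)=\sum_{r\ge0}\frac{x^{2r}}{r!^2},\qquad I_1(2x)=\sum_{r\ge0}\frac{x^{2r+1}}{r!\,(r+1)!},\qquad F(x):=\frac{2x\,I_1(2x)}{I_0(2x)}.
\]
Recall that $I_0(y)=\frac1\pi\int_0^\pi e^{y\cos\theta}d\theta$ and $I_1=I_0'$. Thus $I_1/I_0$ is the mean of $\cos\theta$ under an exponential tilt, and it increases from $0$ to $1$. So $F$ is increasing and $F(x)\le2x$, with $F(x)\sim2x$ as $x\to\infty$. Also $F(x)\sim2x^2$ as $x\to0$.

\begin{theorem}\label{thm:rep}
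Let $x=\sqrt{2n}\,e^{-\eps/2}$. Then $R^{\mathrm{rep}}(n,\eps)=(1+o(1))F(x)$ as $\min\{n,\eps\}\to\infty$.
\end{theorem}

It suffices to prove this along sequences with $n,\eps\to\infty$ and $x\to x_*\in[0,\infty]$, and we pass to subsequences freely. The lower bound rests on the following inequality.

\begin{lemma}\label{lem:rec}
Consider $\eps$-DP algorithms with error $E\le2x$ along such a sequence. For each of them there is a non-negative integer random variable $s$ with $\E[s]\le E$ such that, uniformly over functions $g:\Z\to[0,1]$,
\begin{equation}\label{eq:rec}
\E\big[\lfloor s^2/4\rfloor\,g(s-2)\big]\ge x^2\big(\E[g(s)]-o(1)\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rep}]
Since $F(x)\le2x$, we may assume $E\le2x$ and apply Lemma~\ref{lem:rec}.

If $x_*=0$, then $\Pr[s=0]\to1$. Taking $g$ to be the indicator of $0$ gives $\Pr[s=2]\ge(1-o(1))x^2$. So $E\ge(1-o(1))2x^2$.

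If $x_*=\infty$, assume $E/x\to a$. Fix $\theta>0$ and take $g(s)=\theta x/(s+2+\theta x)$ for $s\ge0$. The left side of~\eqref{eq:rec} is at most $\theta xE/4$. By Jensen's inequality, $\E[g(s)]\ge\theta x/(E+2+\theta x)$. In the limit we get $a(a+\theta)\ge4$. Letting $\theta\to0$ gives $a\ge2$.

If $0<x_*<\infty$, the laws of $s$ are tight, so assume that they converge to a distribution $\pi$. Taking indicators for $g$ gives
\[
\lfloor j^2/4\rfloor\,\pi(j)\ge x_*^2\,\pi(j-2)\qquad\text{for all }j\ge2.
\]
The weights $u(2r)=x_*^{2r}/r!^2$ and $u(2r+1)=x_*^{2r+1}/(r!(r+1)!)$ satisfy these relations with equality. So $\pi/u$ is non-decreasing on the even integers and on the odd integers. On each parity class of positive $\pi$-mass, the conditional mean under $\pi$ is therefore at least the mean under the normalized weights $u$. The latter means are $2x_*I_0'(2x_*)/I_0(2x_*)=F(x_*)$ and $2x_*I_1'(2x_*)/I_1(2x_*)$. The second is at least the first, because $I_1/I_0$ is increasing. By Fatou's lemma, $\liminf E\ge F(x_*)$.
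\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $m\sim\sqrt{2n}$ be the largest integer with $m(m+1)/2\le n$. Fix a dataset of $n$ users with counts $b_1>\dots>b_m\ge1$, and designate one user in each bucket. A \emph{move} $(i,j)\in[m]^2$ transfers the designated user of bucket $j$ to bucket $i$. Let $\Sigma_t$ be the set of sequences of $t$ moves whose $2t$ indices differ pairwise by at least two. For $\sigma\in\Sigma_t$, let $\cD_\sigma$ be the resulting dataset. Its counts are still sorted, and it does not depend on the order of the moves.

For an output $\bq$, let $s^+$ be the number of indices $i\in[m]$ not used by $\sigma$ with $q_i>b_i$. Let $s^-$ be the number of such indices with $q_i<b_i$. Then $s(\sigma,\bq):=s^++s^-$ is at most $\|\bq-\bp(\cD_\sigma)\|_1$. Write $\E_t$ for the expectation over uniform $\sigma\in\Sigma_t$ and $\bq\sim\cA(\cD_\sigma)$, where $\cA$ is the algorithm.

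Let $T=\lceil\sqrt{m(1+x)}\rceil$. Since $(1+x)/m\to0$, we have $T/m\to0$ and $(1+x)/T\to0$. The variable $s$ of the lemma is $s(\sigma,\bq)$, with $t$ uniform in $\{T+1,\dots,2T\}$.

Say that $\bq$ \emph{detects} the move $(i,j)$ if $q_i>b_i$ and $q_j<b_j$. Fix $\sigma\in\Sigma_t$ and $\bq$. Among the extensions $\sigma'\in\Sigma_{t+1}$ of $\sigma$, at most $s^+s^-\le\lfloor s(\sigma,\bq)^2/4\rfloor$ have their last move detected. Each of these satisfies $s(\sigma',\bq)=s(\sigma,\bq)-2$. Thus
\[
\lfloor s(\sigma,\bq)^2/4\rfloor\,g(s(\sigma,\bq)-2)\ge\sum_{\sigma'}g(s(\sigma',\bq))\,\ind[\bq\text{ detects the last move of }\sigma'].
\]
Take expectations over $\bq\sim\cA(\cD_\sigma)$. As $\cD_\sigma$ and $\cD_{\sigma'}$ are neighbors, we can switch to $\bq\sim\cA(\cD_{\sigma'})$ in each term on the right at the cost of a factor $e^{-\eps}$. Averaging over $\sigma$ gives
\[
\E_t\big[\lfloor s^2/4\rfloor g(s-2)\big]\ge e^{-\eps}\,\frac{|\Sigma_{t+1}|}{|\Sigma_t|}\;\E_{t+1}\big[g(s)\,\ind[\text{the last move is detected}]\big].
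\]
Each used index rules out at most three indices, so $|\Sigma_{t+1}|/|\Sigma_t|\ge(m-6t-3)^2=(1-o(1))2n$. Each undetected move contributes at least one to the error. By symmetry among the moves, the last one is undetected with probability at most $E/(t+1)\le2x/T=o(1)$. The right side is therefore at least $x^2(\E_{t+1}[g(s)]-o(1))$. Finally, average over $t$. Replacing $t+1$ by $t$ changes the average of $\E_{t+1}[g(s)]$ by at most $1/T=o(1)$.
\end{proof}

The matching algorithm is the exponential mechanism on partitions~\cite{MT07,BDB16}, run with almost twice its usual parameter. To justify this, we show that its normalizing constant barely changes between neighbors, using the classical contour argument of Peierls~\cite{Pei36}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rep}]
Fix $\theta\in(0,1)$ and let $\beta=(1+\theta)e^{-\eps/2}\to0$. We will let $\theta\to0$ at the end. Let $\nu=\nu(\bp)$ be the number of distinct positive entries of $\bp$, so that $\nu\le\sqrt{2n}$ if $\bp$ has size at most $n$. There are $\nu$ cells whose removal, and $\nu+1$ cells whose addition, leaves a partition. We call all of these \emph{corners}.

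For a partition $\bq$, a \emph{component} is an edge-connected component of $\bq\setminus\bp$ or of $\bp\setminus\bq$. We use three elementary facts.
\begin{itemize}
\item Every component contains a corner of $\bp$. Take a minimal cell in the first case and a maximal cell in the second.
\item If $C$ is a component, then $\bq\triangle C$ is a partition, and its distance from $\bp$ is $|\bp\triangle\bq|-|C|$.
\item A given cell lies in at most $16^{j-1}$ connected sets of $j$ cells, since each such set is traced by a walk of $2(j-1)$ steps.
\end{itemize}

\paragraph{The case $x_*=\infty$.}
Output a partition $\bq$ of any size with probability $\beta^{|\bp\triangle\bq|}/Z(\bp)$. The normalizer is finite for $\beta<1/2$, as there are at most $2^j$ partitions of size $j$. The map $\bq\mapsto\bq\triangle C$ is injective, so a given set $C$ is a component with probability at most $\beta^{|C|}$. Hence each corner lies in $\bp\triangle\bq$ with probability at most $\beta/(1-16\beta)$, and
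\[
\E|\bp\triangle\bq|\le(2\nu+1)\sum_{j\ge1}j16^{j-1}\beta^j\le(1+\theta+o(1))\,2x.
\]
If $\bp'$ differs from $\bp$ in the single cell $c$, then
\[
\frac{Z(\bp')}{Z(\bp)}=\beta^{-1}\Pr[c\in\bp\triangle\bq]+\beta\Pr[c\notin\bp\triangle\bq]\le1+O(\beta).
\]
So changing one cell changes each output probability by a factor of at most $\beta^{-1}(1+O(\beta))$. This is eventually at most $e^{\eps/2}$. A replacement consists of two such changes, so the algorithm is eventually $\eps$-DP.

\paragraph{The case $x_*<\infty$.}
Use the same weights, restricted to partitions $\bq$ of size $n$. The normalizer is $Z_n(\bp)=\sum_rN_r\beta^{2r}$, where $N_r$ counts those $\bq$ with $|\bp\triangle\bq|=2r$. We have
\[
\binom\nu r\binom{\max\{0,\nu+1-2r\}}{r}\le N_r\le c_r^2,\qquad\text{where }\sum_{r\ge0}c_rz^r:=\exp\left(\frac{(\nu+1)z}{1-16z}\right).
\]
For the lower bound, remove $r$ corners and add $r$ corners that are not adjacent to them. For the upper bound, assign each component to one of its corners. This bounds the number of choices for $\bq\setminus\bp$, and likewise for $\bp\setminus\bq$, by the coefficient of $z^r$ in $(1+\frac z{1-16z})^{\nu+1}$, which is at most $c_r$.

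Consider any sequence of inputs with $\nu\beta\to y$, where necessarily $y\le(1+\theta)x_*$. The two bounds give $N_r\beta^{2r}\to y^{2r}/r!^2$ for each $r$. Evaluating the series at $z=2\beta$ shows that $2^rc_r\beta^r$ is uniformly bounded. By dominated convergence, $Z_n(\bp)\to I_0(2y)$ and the expected error tends to $F(y)$.

A replacement changes $\nu$ by at most two, so it does not affect $y$. It follows that the largest ratio $Z_n(\bp')/Z_n(\bp)$ over neighbors tends to one. Output probabilities on neighbors thus differ by a factor of at most $\beta^{-2}(1+o(1))$, which is eventually at most $e^\eps$. The worst-case error is at most $F((1+\theta)x_*)+o(1)$, which settles the case $x_*>0$.

If $x_*=0$, evaluate the series at $z=1/(32\sqrt{2n})$ to get $c_r\beta^r\le2(64x)^r$. Since $Z_n(\bp)\ge1$ and $c_1=\nu+1$, the error is at most
\[
2(\nu+1)^2\beta^2+O(x^4)\le\big((1+\theta)^2+o(1)\big)\,2x^2.\qedhere
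\]
\end{proof}

\section{Discussion and Open Questions}

Equation~\eqref{eq:main} and Theorem~\ref{thm:low} together determine $R(n,k,\eps,\delta)$ up to an absolute constant for every $k$, every $\eps>0$ and every $\delta\le10^{-3}\min\{1,\eps\}$, provided that $n\ge\max\{1/\eps,10^6ke^{2\eps/k}\}$. Several questions remain.
\begin{itemize}
\item \textbf{Few Users in the Low-Privacy Regime.} For general $k$, we do not determine the error when $\eps>10^{-3}\min\{k,n\}$ and $n<10^6ke^{2\eps/k}$. Is there a transition at this threshold like the one in Theorem~\ref{thm:rep}?
\item \textbf{Bounded Universes.} Our lower bounds use as many buckets as they need. A smaller universe removes the widest blocks from Algorithm~\ref{alg:main}, and these are the blocks on which Gaussian noise does not help. What is the resulting error, up to constant factors?
\item \textbf{Approximate DP with Replacement.} The proof of Lemma~\ref{lem:rec} applies pure DP to about $2n$ neighbors of each dataset. How does the function $F$ change when $\delta>0$?
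\end{itemize}

\end{document}
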